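\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\bT}{\mathbf T}
\newcommand{\bH}{\mathbf H}
\newcommand{\bG}{\mathbf G}
\newcommand{\bX}{\mathbf X}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bV}{\mathbf V}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\sM}{\mathsf M}
\newcommand{\sN}{\mathsf N}
\newcommand{\sF}{\mathsf F}
\newcommand{\sP}{\mathsf P}
\newcommand{\sK}{\mathsf K}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\norm}[1]{\lVert #1\rVert}

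\title{A Max-Flow Min-Cut Theorem for Approximate Linear Protocols over the Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Munim and Ramamoorthy showed that the number of real values sent by Ring All-Reduce can be nearly halved if an arbitrarily small error is allowed. We characterize what such protocols can achieve on every linear network, with or without cycles, and for every collection of linear tasks. Protocols are linear over the reals, rates count real values rather than bits, and the error tends to zero at a fixed block length. We prove that a rate vector is achievable if and only if it satisfies the bound given by every \emph{subspace cut}. A subspace cut assigns to each node a subspace of a vector space that carries an abstract, real-valued dimension function. Ordinary cuts are the one-dimensional case.

The characterization is not an algorithm, but it has explicit consequences. On every directed wireline network, the approximate linear capacity region of two unicast sessions is the ordinary cut-set region, although the exact version of this problem is as hard as general multiple unicast. More generally, ordinary cuts suffice on all wireline networks precisely when the unicast demands, with directions ignored, form a star or two disjoint edges. Reversing a directed cycle of links never changes the region. For index coding, the region is the antiblocker of the exact linear region of the complementary problem, taken over the same class of spaces.
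\end{abstract}

\section{Introduction}

In many distributed computations, each worker holds a real vector and needs prescribed linear combinations of the vectors held by the others. Gradient aggregation by All-Reduce is one instance. All-to-all exchange, prefix sums and coded shuffling are others. In each case one wants to know how many instances of the task a given network can complete per round.

{\noindent\bf Background and Motivation:}
With $N$ workers, Ring All-Reduce sends $2(N-1)/N$ real values per worker and coordinate \cite{PY}. The CERAR protocol of Munim and Ramamoorthy \cite{MR} splits each input into $c$ components and lowers this to $1+(N-2)/c$. For fixed $c>N$, its error can be made as small as desired, but no choice of its encoding and decoding matrices makes the error zero. It is therefore natural to study the \emph{limits} of the maps that linear protocols compute.

The question posed in \cite{MR} is how little communication suffices for approximate recovery. The answer given there uses the structure of both the ring and the sum. Here we ask the same question for an arbitrary network and arbitrary linear demands.

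{\bf Problem Formulation:}
Fix a finite set $\cV$ of nodes. A \emph{labeled matrix} is a real matrix in which every row and every column is owned by a node.

A \emph{task} is a labeled matrix $\bT$. Each node holds the entries of the input $x$ whose columns it owns, and wants the entries of $\bT x$ whose rows it owns. All-Reduce is the all-ones matrix with one row and one column per worker. A unicast session $(s,t)$ is the matrix $[1]$ with its column at $s$ and its row at $t$.

A \emph{network} is also a labeled matrix $\bH$. In a round, each node chooses its entries of a vector $z$ and then observes its entries of $\bH z$. A \emph{wireline} network is a direct sum of $c_{uv}$ unit links from $u$ to $v$, for all $u\ne v$. Broadcast and additive multiple-access channels also fit the model.

In a \emph{linear protocol}, everything that a node sends or outputs is a real linear function of its input and its earlier observations. The protocol thus computes a labeled matrix $\hat\bT$. Given tasks $\bT_1,\dots,\bT_k$, we call $(d_1,\dots,d_k;L)$ \emph{feasible} if
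\begin{equation}\label{eq:feasible}
\inf\ \bigl\lVert\hat\bT-\bT_1^{\oplus d_1}\oplus\dots\oplus\bT_k^{\oplus d_k}\bigr\rVert_F=0,
\end{equation}
where the infimum is over all $L$-round linear protocols. The \emph{approximate linear capacity region} $\cC$ is the closure of the set of feasible ratios $(d_1,\dots,d_k)/L$. In this language, \cite[Theorem 1]{MR} says that $(c;c+N-2)$ is feasible for All-Reduce on the ring. As in that theorem, we place no bound on the coefficients.

{\noindent\bf Related Work:}
Bounds on the rate of exact All-Reduce appear in \cite{ZS}, and optimal exact schedules built from merging and copying appear in \cite{Yang}. In network coding, ordinary cuts characterize multicast and a few related patterns \cite{ACLY,KM}. They already fail for two unicast sessions, where deciding exact achievability is as hard as for any number of sessions \cite{KATW}. Approximate real network codes were considered by Schwartz and M\'edard \cite{SM}. Gains from arbitrarily small errors are known in coded matrix multiplication \cite{JDCC} and go back to border rank \cite{Bini}. We are not aware of an earlier general characterization of the rates that they allow.

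Finite-dimensional forms of our converse have precedents for exact codes. They include the test subspaces used for undirected multiple unicast in \cite{Gap}, and the product bounds for an index coding problem and its complement \cite{Peeters,BK}. The main new point is that a suitable family of such bounds is \emph{complete} for approximate protocols.

Our dimension functions are a form of Sylvester rank functions \cite{Malcolmson}. Hung and Li \cite{HL} describe these as the states of an ordered semigroup. Our separation argument is the standard one of Goodearl and Handelman \cite{GH}, and is in the spirit of Strassen's duality for tensors \cite{Strassen}. To turn its conclusion into a causal protocol, we extend the Vandermonde construction of \cite{MR}.

{\noindent\bf Main Contributions:}
All results concern the region $\cC$ defined above. (i) We prove that $\cC$ is described exactly by subspace cuts, for every network and every list of tasks (Theorem \ref{thm:main}). The dimension function of a cut may be abstract, and we do not claim that finite-dimensional cuts suffice. (ii) We find all unicast demand patterns for which ordinary cuts suffice on every wireline network (Theorem \ref{thm:patterns}). They include two-unicast. (iii) We prove a duality between approximate index coding and exact index coding, over the same abstract spaces, for the complementary side information (Theorem \ref{thm:index}).

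\section{Subspace Cuts and the Capacity Region}

\subsection{Illustrative Example with Two Sessions}

Consider sessions $(s_1,t_1)$ and $(s_2,t_2)$ on the unit links
\[
s_1\to a,\quad s_2\to a,\quad a\to b,\quad b\to t_1,\quad b\to t_2,\quad s_1\to t_2 .
\]
Ordinary cuts allow the rate pair $(1,1)$. Codes over finite alphabets satisfy $R_1+R_2\le1$, by the generalized network sharing bound \cite[Theorem 1]{KATW}. Now let $a$ send $x_1+\epsilon x_2$, and let $b$ forward it. Node $t_1$ outputs this value. Node $t_2$ subtracts $x_1$ and divides by $\epsilon$. After pipelining, $(d,d;d+2)$ is feasible, so $(1,1)\in\cC$.

Thus some converse bounds for exact codes do not survive approximation. We next describe the ones that do.

\subsection{Subspace Cuts}

Let $W$ be a real vector space, possibly of infinite dimension. A real $l\times k$ matrix acts as a map $W^k\to W^l$. We call $W$ a \emph{dimension space} if certain subspaces of its powers $W^k$ are declared \emph{measurable} and are given a number $\dim S\in[0,\infty)$, subject to the following rules.
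\begin{itemize}
\item[(D1)] $W$ is measurable. Products of measurable subspaces are measurable, and $\dim(S\times S')=\dim S+\dim S'$.
\item[(D2)] If $S$ is measurable and $\bG$ is a real matrix, then $\bG S$ and $S\cap\ker\bG$ are measurable, and $\dim S=\dim\bG S+\dim(S\cap\ker\bG)$.
\item[(D3)] If $S\subseteq S'$ are measurable, then $\dim S\le\dim S'$.
\end{itemize}
The basic example is $\R^m$ with its usual dimension. In any dimension space, sums, intersections and preimages of measurable subspaces are measurable, and we may define
\begin{equation}\label{eq:h}
h(A|B)=\dim A-\dim(A\cap B)=\dim(A+B)-\dim B .
\end{equation}
This quantity increases with $A$, decreases with $B$, and satisfies $h(A|C)\le h(A|B)+h(B|C)$. Moreover,
\begin{equation}\label{eq:codim}
\dim A-\dim(A\cap\bG^{-1}B)=h(\bG A|B),
\end{equation}
where $\bG^{-1}B$ is the preimage. Finally, for every measurable $J$,
\begin{equation}\label{eq:split}
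h(A|B)\ge h(A+J\,|\,B+J)+h(A\cap J\,|\,B\cap J),
\end{equation}
with equality if $J\subseteq A$ or $J\subseteq B$. These facts are checked in Appendix, \S\ref{app:rules}.

A \emph{subspace cut} $U$ consists of a dimension space $W$ and a measurable subspace $U_v\subseteq W$ for each node $v$. For a labeled matrix $\bT$, let $\In(\bT)$ be the product, over its columns, of the subspaces of their owners. Define $\Out(\bT)$ in the same way using the rows. The \emph{rank of $\bT$ across $U$} is
\[
\rk_U(\bT)=h\bigl(\bT\In(\bT)\,\big|\,\Out(\bT)\bigr).
\]
It is additive under direct sums. A link or session from $u$ to $v$ has rank $h(U_u|U_v)$. If $W=\R$, and $U_v$ is $\R$ on a set $\Omega$ and $0$ elsewhere, then $\rk_U(\bT)$ is the rank of the block of $\bT$ leading from $\Omega$ to its complement. This is the ordinary cut value.

\begin{theorem}\label{thm:main}
For every network $\bH$ and all tasks $\bT_1,\dots,\bT_k$, a vector $R\in\R_{\ge0}^k$ belongs to $\cC$ if and only if
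\begin{equation}\label{eq:main}
\sum_{i=1}^kR_i\rk_U(\bT_i)\le\rk_U(\bH)\qquad\text{for every subspace cut }U .
\end{equation}
In particular, the capacity for a single task $\bT$ is the infimum of $\rk_U(\bH)/\rk_U(\bT)$ over the subspace cuts with $\rk_U(\bT)>0$.
\end{theorem}

\subsection{Necessity of the Cut Condition}

\begin{prop}\label{prop:converse}
If an $L$-round linear protocol computes $\hat\bT$, then $\rk_U(\hat\bT)\le L\rk_U(\bH)$.
\end{prop}
\begin{proof}
Run the protocol on inputs with entries in $W$. Let $\bG_jx$ be the vector fed to the network in round $j$. Put $A_0=\In(\hat\bT)$ and
\[
A_j=\{x\in A_{j-1}:\bH\bG_jx\in\Out(\bH)\}.
\]
For $x\in A_{j-1}$, everything that node $v$ holds before round $j$ lies in $U_v$. Hence $\bG_jA_{j-1}\subseteq\In(\bH)$, and \eqref{eq:codim} gives $\dim A_{j-1}-\dim A_j\le\rk_U(\bH)$. For the same reason, $\hat\bT A_L\subseteq\Out(\hat\bT)$. By \eqref{eq:codim} again, $\rk_U(\hat\bT)\le\dim A_0-\dim A_L$.
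\end{proof}

In finite dimension, rank bounds obviously pass to limits. The next lemma supplies what we need for general dimension spaces. Its proof is in Appendix, \S\ref{app:limit}.

\begin{lemma}\label{lem:limit}
Let $\hat\bT(\theta)$ be a labeled matrix whose entries are polynomials in $\theta\in\R^m$. If $\rk_U(\hat\bT(\theta))\le c$ for all $\theta$, then $\rk_U(\bT)\le c$ for every $\bT$ in the closure of $\{\hat\bT(\theta):\theta\in\R^m\}$.
\end{lemma}

The matrix computed by an $L$-round protocol is polynomial in the coefficients of the protocol. So every feasible tuple satisfies $\sum_id_i\rk_U(\bT_i)\le L\rk_U(\bH)$, and \eqref{eq:main} is necessary.

\subsection{From the Cut Condition to a Protocol}

We first convert \eqref{eq:main} into a statement about finite-dimensional spaces. That statement provides a system of local linear equations whose solutions nearly perform the task. We then solve the system causally.

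\subsubsection{An order on arrangements}
An \emph{arrangement} is a finite-dimensional real space $\sM$ with a subspace $\sM_v$ for each node. We write $|\sM|$ for its ordinary dimension and $\sM^n$ for the direct sum of $n$ copies. A \emph{morphism} $f:\sM\to\sN$ is a linear map with $f(\sM_v)\subseteq\sN_v$ for all $v$. A quotient of $\sM$ carries the images of the $\sM_v$. Let $\sF$ be the line $\R$ with all subspaces zero.

Write $\sM\preceq\sN$ if there are linear surjections $\pi_1,\pi_2,\ldots:\sN\to\sM$ such that
\begin{equation}\label{eq:order}
\operatorname{dist}\bigl(g,\pi_i^{-1}(\sM_v)\bigr)\to0\qquad\text{for all }v\text{ and all }g\in\sN_v .
\end{equation}
The norm is immaterial, and it is enough to test a finite spanning set of each $\sN_v$. A \emph{state} is a real function $\delta$ on arrangements that is monotone for $\preceq$, additive under direct sums, and has $\delta(\sF)=1$.

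A labeled matrix $\bT$ defines two arrangements on the space of linear forms in its input. In $\sP_\bT$, the subspace of $v$ is spanned by the input coordinates that $v$ owns. In $\sK_\bT$, it is spanned by these together with the rows of $\bT$ that $v$ owns. They record what the nodes know before and after one use of $\bT$. The following lemmas are proved in Appendix, \S\ref{app:state} and \S\ref{app:HB}.

\begin{lemma}\label{lem:state}
For every state $\delta$ there is a subspace cut $U$ such that $\rk_U(\bT)=\delta(\sP_\bT)-\delta(\sK_\bT)$ for all labeled matrices $\bT$.
\end{lemma}

\begin{lemma}\label{lem:HB}
Suppose that $\delta(\sM)\le\delta(\sN)$ for every state $\delta$. Then for every $\eta>0$ there are integers $d\ge1$ and $0\le r\le\eta d$ with $\sM^d\preceq\sN^d\oplus\sF^r$.
\end{lemma}

\subsubsection{A Vandermonde construction for arbitrary networks}

\begin{prop}\label{prop:protocol}
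Let $\bT$ have $\kappa$ columns. Suppose that $d>\kappa r$, $L\ge1$ and
\begin{equation}\label{eq:deg}
\sP_\bT^d\oplus\sK_\bH^L\ \preceq\ \sK_\bT^d\oplus\sP_\bH^L\oplus\sF^r .
\end{equation}
Then the rate $(d-\kappa r)/L$ belongs to the region $\cC$ of the task $\bT$.
\end{prop}
\begin{proof}
Put $\bT'=\bT^{\oplus d}$ and $\bH'=\bH^{\oplus L}$, and let $p$ be their total number of columns. Fix $\epsilon\in(0,1)$.

\emph{Step 1: Local equations.}
The left side of \eqref{eq:deg} consists of the linear forms in $u=(\xi,m)\in\R^p$, where $\xi$ and $m$ are indexed by the columns of $\bT'$ and $\bH'$. The subspace of $v$ is spanned by the entries of $u$ and of $\bH'm$ that $v$ owns. Call the forms in this subspace \emph{local} to $v$. The right side consists of the forms in $(x,z,w)\in\R^{p+r}$, where $(x,z)$ is indexed like $u$.

A surjection as in \eqref{eq:order} is composition with an injective linear map $\iota:\R^p\to\R^{p+r}$. Each coordinate of $(x,z)$, and each row of $\bT'$, lies in the subspace of its owner. By \eqref{eq:order}, we can choose $\iota$ and arbitrarily small matrices $\mathbf E,\mathbf E'$ such that, in
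\[
\begin{bmatrix}\Lambda\\ \bC\end{bmatrix}=(I+\mathbf E)\,\iota,
\qquad
\bD=\bigl([\bT'\ \ 0\ \ 0]+\mathbf E'\bigr)\iota,
\]
every row of $\Lambda$ and of $\bD$ is local to its owner. Here $\Lambda$ is $p\times p$, with rows labeled like the entries of $u$. The $r$ rows of $\bC$ need not be local. When $\mathbf E$ and $\mathbf E'$ are small enough, the stacked matrix is injective, with least singular value $\sigma>0$, and
\begin{equation}\label{eq:decoder}
\bD=\bigl([\bT'\ \ 0\ \ 0]+\Delta\bigr)\begin{bmatrix}\Lambda\\ \bC\end{bmatrix},
\qquad\norm{\Delta}_2\le\epsilon .
\end{equation}
Thus $\bD u$ is close to $\bT'x$ whenever $\Lambda u=(x,0)$ and $\bC u=0$. These equations may be circular, since what a node sends may depend on what it has yet to receive.

\emph{Step 2: A causal recursion.}
Fix a large integer $n$ that does not depend on $\epsilon$. Choose distinct reals $\zeta_1,\dots,\zeta_n$ so close to $1$ that $\bZ=\operatorname{diag}(\zeta_l)$ satisfies
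\begin{equation}\label{eq:Z}
\norm{I-\Lambda}_2\,\norm{\bZ-I}_2\le\epsilon\sigma/2 .
\end{equation}
Let $\bV$ be the invertible matrix with entries $\bV_{jl}=\zeta_l^{j-1}$. Let the $n$ columns of $\bX$ be inputs to $\bT'$. Append zero rows to $\bX$ to obtain a $p\times n$ matrix $\bar\bX$, and let $b_j$ be column $j$ of $\bar\bX\bV^{-1}$. Each node can compute its own entries of $b_j$.

The protocol has $n$ epochs of $L$ rounds. Starting from $u_0=0$, in epoch $j$ the nodes form
\[
u_j=(I-\Lambda)u_{j-1}+b_j
\]
and feed the $m$-part of $u_j$ to $\bH'$. By locality, each node can form its entries of $u_j$ from the data of epoch $j-1$. At the end it outputs its rows of $\bD\bQ$, where $\bQ=[u_1\ \cdots\ u_n]\bV$. This is a linear protocol with $nL$ rounds.

Call $\bX$ \emph{admissible} if $u_n=0$ and $\bC u_j=0$ for all $j$. These are $p+rn$ linear conditions on $\bX$. For an admissible input we have $[0\ u_1\ \cdots\ u_{n-1}]\bV=\bQ\bZ$. The recursion then gives $\bQ=(I-\Lambda)\bQ\bZ+\bar\bX$, and hence
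\[
\Lambda\bQ=\bar\bX+\Xi,\qquad\bC\bQ=0,\qquad\text{where }\ \Xi=(I-\Lambda)\bQ(\bZ-I).
\]
It follows that $\sigma\norm{\bQ}_F\le\norm{\bX}_F+\norm{\Xi}_F$. By \eqref{eq:Z}, $\norm{\Xi}_F\le\frac\epsilon2(\norm{\bX}_F+\norm{\Xi}_F)$, so $\norm{\Xi}_F\le\epsilon\norm{\bX}_F$. Now \eqref{eq:decoder} yields
\begin{equation}\label{eq:error}
\norm{\bD\bQ-\bT'\bX}_F\le(\norm{\bT}_2+2)\,\epsilon\,\norm{\bX}_F .
\end{equation}

\emph{Step 3: Making the input admissible.}
We restrict the inputs, as in the edge removal argument for linear codes \cite{JEH}. Rearrange $\bX$ as a $\kappa\times dn$ array with one column per instance of $\bT$, and rearrange the output likewise. Consider the row vectors $f\in\R^{dn}$ such that, for each $i$, the array with $f$ in row $i$ and zeros elsewhere is admissible. They form a space of dimension at least
\[
d'=dn-\kappa(p+rn),
\]
which is positive for large $n$. Let $\Theta$ consist of $d'$ orthonormal rows from this space.

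Given a $\kappa\times d'$ input $\bX_0$, the nodes run Step 2 on the admissible input $\bX_0\Theta$ and multiply the output on the right by $\Theta^T$. Both operations act on each row separately, so they need no communication. By \eqref{eq:error}, the result is within $(\norm{\bT}_2+2)\epsilon\norm{\bX_0}_F$ of $\bT\bX_0$. Neither $d'$ nor $nL$ depends on $\epsilon$, so $(d';nL)$ is feasible. Finally, $d'/(nL)\to(d-\kappa r)/L$ as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Necessity was shown above. Suppose that $R$ satisfies \eqref{eq:main}. Since $\cC$ is closed and ranks are nonnegative, we may approximate $R$ from below and assume that all $qR_i$ are integers for some integer $q\ge1$. The task $\bT=\bigoplus_i\bT_i^{\oplus qR_i}$ has $\rk_U(\bT)\le q\rk_U(\bH)$ for all $U$. By Lemma \ref{lem:state}, every state satisfies
\[
\delta(\sP_\bT\oplus\sK_\bH^q)\le\delta(\sK_\bT\oplus\sP_\bH^q).
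\]
Lemma \ref{lem:HB} gives \eqref{eq:deg} with $L=qd$ and $r\le\eta d$. By Proposition \ref{prop:protocol}, $(1-\kappa r/d)R\in\cC$ when $\eta$ is small. The number $\kappa$ does not depend on $\eta$, so letting $\eta\to0$ gives $R\in\cC$.
\end{proof}

\begin{remark}
The proof of Lemma \ref{lem:limit} shows that each feasible tuple can be realized with error $O(\epsilon)$ and coefficients $O(\epsilon^{-a})$, for some finite $a$. This is the kind of behavior found for CERAR. We give no bound on $a$ or on the block length, and a saving in real values need not be a saving in bits.
\end{remark}

\section{Consequences for Specific Networks and Tasks}

Theorem \ref{thm:main} lets us establish the existence of protocols by proving inequalities between dimensions.

\begin{example}
We recover the limiting rate of CERAR. All-Reduce has rank $h(\sum_iU_i\,|\,\bigcap_iU_i)$, and the ring has rank $\sum_ih(U_i|U_{i+1})$, with indices modulo $N$. Applying \eqref{eq:split} with $J=U_0$, and then monotonicity, we get
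\[
\sum_{i=0}^{N-1}h(U_i|U_{i+1})\ge
\sum_{i=1}^{N-1}h(U_i\,|\,U_{i+1}+\dots+U_N)+\sum_{i=0}^{N-2}h(U_0\cap\dots\cap U_i\,|\,U_{i+1}).
\]
The two sums telescope to $h(\sum_iU_i|U_0)$ and $h(U_0|\bigcap_iU_i)$. These add up to the rank of All-Reduce, so $1\in\cC$.
\end{example}

\begin{cor}\label{cor:wire}
Consider a wireline network.
\begin{itemize}
\item[(i)] Reversing a directed cycle of unit links leaves $\cC$ unchanged, for all tasks.
\item[(ii)] Unicast rates $(R_{st})$ belong to $\cC$ if
\[
\sum_{(s,t)}R_{st}\bigl(f(\{s,t\})-f(\{t\})\bigr)\le\sum_{u,v}c_{uv}\bigl(f(\{u,v\})-f(\{v\})\bigr)
\]
for every monotone submodular function $f$ on the subsets of $\cV$ with $f(\emptyset)=0$.
\end{itemize}
\end{cor}
\begin{proof}
For (i), the differences $h(U_u|U_v)-h(U_v|U_u)=\dim U_u-\dim U_v$ sum to zero around the cycle. For (ii), $f(\Omega)=\dim\sum_{v\in\Omega}U_v$ is monotone and submodular.
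\end{proof}

By (i), all workers on a clockwise ring can send to their counterclockwise neighbors at rate $1$, whereas routing gives $1/(N-1)$. Part (ii) says that Shannon-type inequalities, which normally give outer bounds, give an \emph{inner} bound on $\cC$. It can be tested by a linear program.

\subsection{When Ordinary Cuts Suffice}

The \emph{demand graph} of a nonempty set of unicast sessions is the simple undirected graph with an edge $\{s,t\}$ for each session $(s,t)$, where $s\ne t$. The ordinary cut condition is
\begin{equation}\label{eq:cut}
\sum_{s\in\Omega,\,t\notin\Omega}R_{st}\le\sum_{u\in\Omega,\,v\notin\Omega}c_{uv}\qquad\text{for all }\Omega\subseteq\cV .
\end{equation}

\begin{theorem}\label{thm:patterns}
Fix a set of unicast sessions. Condition \eqref{eq:cut} describes $\cC$ on every wireline network containing the terminals if and only if the demand graph is a star or consists of two disjoint edges.
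\end{theorem}

The proof is in Appendix, \S\ref{app:patterns}. An edge of the demand graph may carry sessions in both directions. The following special case is an analogue, for directed networks, of Hu's theorem on two-commodity flow in undirected networks \cite{Hu}.

\begin{cor}
For two sessions with four distinct terminals on any wireline network, $\cC$ consists of the nonnegative pairs with
\[
R_1\le\operatorname{mincut}(s_1;t_1),\qquad R_2\le\operatorname{mincut}(s_2;t_2),\qquad R_1+R_2\le\operatorname{mincut}(s_1,s_2;t_1,t_2).
\]
It is therefore determined by three maximum-flow computations.
\end{cor}

\subsection{Index Coding and Its Complement}

In index coding, a server broadcasts to $n$ receivers. Receiver $i$ wants message $i$ and knows the messages in a set $I_i\not\ni i$. We model this with sessions $(s_i,t_i)$ and a server $a$, which broadcasts one real value per round to all the $t_i$. There are links $s_j\to a$ for all $j$, and links $s_j\to t_i$ for $j\in I_i$. Their capacities are arbitrary positive integers and will not affect the answer.

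In the \emph{complementary} problem, receiver $i$ knows exactly the messages outside $I_i\cup\{i\}$. An exact linear code of length $m$ for it maps message $j$ into a subspace $A_j$ of $W=\R^m$ and broadcasts the sum. The rates that these subspaces support are
\begin{equation}\label{eq:indexrates}
r_i=h\Bigl(A_i\,\Big|\,\sum_{j\in I_i}A_j\Bigr)\Big/\dim W .
\end{equation}
Let $\mathcal S$ be the set of all vectors \eqref{eq:indexrates}, where $W$ is now any dimension space with $\dim W>0$ and the $A_j$ are measurable.

\begin{theorem}\label{thm:index}
The approximate linear region of an index coding problem is
\[
\cC=\Bigl\{R\in\R_{\ge0}^n:\ \sum_iR_ir_i\le1\ \text{ for all }r\in\mathcal S\Bigr\}.
\]
\end{theorem}
\begin{proof}
Given $A_1,\dots,A_n$, take $U_{s_j}=A_j$, $U_a=W$ and $U_{t_i}=\sum_{j\in I_i}A_j$. The links have rank $0$, and the broadcast channel has rank at most $\dim W$. So every $R\in\cC$ satisfies the stated inequalities.

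Conversely, let $R$ satisfy them. Since $\mathcal S$ contains the unit vectors, $R_i\le1$. Given any subspace cut $U$, put
\[
B=\bigcap_iU_{t_i},\qquad A_j=U_{s_j}\cap U_a,\qquad B_i=B+\sum_{j\in I_i}A_j .
\]
The triangle inequality through $A_i$ and $B_i$ gives
\[
h(U_{s_i}|U_{t_i})\le h(U_{s_i}|U_a)+h(A_i|B_i)+\sum_{j\in I_i}h(U_{s_j}|U_{t_i}).
\]
Multiply by $R_i$ and sum over $i$. The first and last terms contribute at most the total rank of the links. The quotient $(U_a+B)/B$ is a dimension space of dimension $h(U_a|B)$ (Appendix, \S\ref{app:rules}). Applying the hypothesis to the images of the $A_j$ in it gives $\sum_iR_ih(A_i|B_i)\le h(U_a|B)$. If its dimension is zero, both sides vanish. Since $h(U_a|B)$ is the rank of the broadcast channel, \eqref{eq:main} holds.
\end{proof}

\begin{example}
Let $I_i=\{i-1,i+1\}$ modulo $5$. The best common rate of exact codes over finite alphabets is $2/5$ \cite{BKL}. Write $f(\Omega)=\dim(\sum_{j\in\Omega}A_j)/\dim W$. For $r\in\mathcal S$,
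\[
2-r_1-r_3\ge f(\{0,2\})+f(\{2,4\})\ge f(\{0,4\})+f(\{2\})\ge r_0+r_4+r_2 .
\]
Hence the common rate $1/2$ is in $\cC$. It is optimal because $(1,0,1,0,0)\in\mathcal S$.
\end{example}

\section{Conclusions and Future Work}

For linear protocols over the reals with arbitrarily small error, subspace cuts are the only obstruction to performing a linear task at a given rate. The gain of CERAR is one case of this duality, and the cut-set theorem for two unicast sessions is another. Our argument uses the Hahn--Banach theorem and does not produce explicit protocols. It would be useful to construct them with controlled block length and conditioning, starting with two-unicast, and to identify further classes of problems for which finite-dimensional cuts suffice.

\begin{thebibliography}{99}
\bibitem{MR} S. Munim and A. Ramamoorthy, ``Communication-efficient distributed training via ring-based coded approximate All-Reduce,'' arXiv:2609.23898.
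\bibitem{PY} P. Patarasuk and X. Yuan, ``Bandwidth optimal all-reduce algorithms for clusters of workstations,'' \emph{J. Parallel Distrib. Comput.}, vol. 69, 2009.
\bibitem{ZS} Y. Zhou and H. Sun, ``On the computation rate of All-Reduce,'' arXiv:2602.22482.
\bibitem{Yang} R. Yang, ``A theory of collective communications,'' arXiv:2612.45381.
\bibitem{ACLY} R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\bibitem{KM} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol. 11, 2003.
\bibitem{KATW} S. Kamath, V. Anantharam, D. Tse and C.-C. Wang, ``The two-unicast problem,'' arXiv:1506.01105.
\bibitem{SM} M. Schwartz and M. M\'edard, ``Quasi-linear network coding,'' arXiv:1405.2458.
\bibitem{JDCC} H. Jeong, A. Devulapalli, V. R. Cadambe and F. Calmon, ``$\epsilon$-approximate coded matrix multiplication is nearly twice as efficient as exact multiplication,'' arXiv:2105.01973.
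\bibitem{Bini} D. Bini, ``Relations between exact and approximate bilinear algorithms. Applications,'' \emph{Calcolo}, vol. 17, 1980.
\bibitem{Gap} ``An $\Omega(\sqrt{\log k})$ to $O(\log k)$ gap between the cut bound and network coding capacity in undirected multiple-unicast networks,'' arXiv:2612.43920.
\bibitem{Peeters} R. Peeters, ``Orthogonal representations over finite fields and the chromatic number of graphs,'' \emph{Combinatorica}, vol. 16, 1996.
\bibitem{BK} Bhavana M and P. Krishnan, ``On index coding for complementary graphs with focus on circular perfect graphs,'' arXiv:1901.05898.
\bibitem{Malcolmson} P. Malcolmson, ``Determining homomorphisms to skew fields,'' \emph{J. Algebra}, vol. 64, 1980.
\bibitem{HL} T. F. Hung and H. Li, ``Malcolmson semigroups,'' arXiv:2201.01432.
\bibitem{GH} K. R. Goodearl and D. Handelman, ``Rank functions and $K_0$ of regular rings,'' \emph{J. Pure Appl. Algebra}, vol. 7, 1976.
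\bibitem{Strassen} V. Strassen, ``The asymptotic spectrum of tensors,'' \emph{J. Reine Angew. Math.}, vol. 384, 1988.
\bibitem{JEH} S. Jalali, M. Effros and T. Ho, ``On the impact of a single edge on the network coding capacity,'' in \emph{Inf. Theory Appl. Workshop}, 2011.
\bibitem{Hu} T. C. Hu, ``Multi-commodity network flows,'' \emph{Oper. Res.}, vol. 11, 1963.
\bibitem{BKL} A. Blasiak, R. Kleinberg and E. Lubetzky, ``Index coding via linear programming,'' arXiv:1004.1379.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Prest} M. Prest, \emph{Purity, Spectra and Localisation}. Cambridge Univ. Press, 2009.
\bibitem{Li} H. Li, ``Bivariant and extended Sylvester rank functions,'' arXiv:1901.07158.
\end{thebibliography}

\section{Appendix}

\subsection{Rules for Dimension Spaces}\label{app:rules}

A zero subspace is the image of a power of $W$ under a zero matrix, so it is measurable. Rule (D2) with $\bG=I$ shows that it has dimension $0$. Hence a matrix that is injective on $S$ preserves the dimension of $S$.

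The first projection maps $(A\times B)\cap\ker[\bG\ \ {-I}]$ bijectively onto $A\cap\bG^{-1}B$, which is therefore measurable. For $\bG=I$, the image of $A\times B$ under $[I\ \ {-I}]$ is $A+B$. So (D2) gives $\dim A+\dim B=\dim(A+B)+\dim(A\cap B)$, which justifies \eqref{eq:h}. The two expressions in \eqref{eq:h} give the two monotonicity properties. They also give $h(A+B|C)=h(A|B+C)+h(B|C)$. This implies the triangle inequality and subadditivity in the first argument.

The matrix $\bG$ maps $A$ onto $\bG A$, and $A\cap\bG^{-1}B$ onto $\bG A\cap B$. The kernel is $A\cap\ker\bG$ in both cases. Subtracting the two instances of (D2) gives \eqref{eq:codim}.

By \eqref{eq:h}, the left side of \eqref{eq:split} minus the right side equals
\[
\dim\bigl((A+B)\cap J\bigr)-\dim\bigl((A\cap J)+(B\cap J)\bigr).
\]
This is nonnegative by (D3). If $J\subseteq A$ or $J\subseteq B$, both subspaces equal $J$.

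Finally, let $B\subseteq C\subseteq W$ be measurable. For measurable $S$ with $B^k\subseteq S\subseteq C^k$, declare $S/B^k$ measurable, with dimension $\dim S-k\dim B$. Then $C/B$ is a dimension space: (D1) and (D3) are immediate, and (D2) is \eqref{eq:codim}.

\subsection{Proof of Lemma \ref{lem:limit}}\label{app:limit}

We use two standard facts of real algebraic geometry \cite{BCR}. A semialgebraic family of nonempty sets admits a semialgebraic choice function. A semialgebraic function on $(0,1)$ is given near $0$ by a convergent Puiseux series with finitely many negative powers.

Choose $\theta(\epsilon)$ semialgebraic with $\norm{\hat\bT(\theta(\epsilon))-\bT}_F<\epsilon$. Replace $\epsilon$ by a power of itself and truncate the series at a sufficiently high order. We may then assume that the coordinates of $\theta(\epsilon)$ are Laurent polynomials and that $\bT(\epsilon)=\hat\bT(\theta(\epsilon))$ still tends to $\bT$. So $\bT(\epsilon)$ is a polynomial, of degree at most some $g$. It has $\bT(0)=\bT$, and $\rk_U(\bT(\epsilon))\le c$ for $\epsilon\ne0$.

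We now interpolate, as in \cite{Bini}. Put $A=\In(\bT)$ and $B=\Out(\bT)$. Identify $a\in A^n$ with the polynomial $a(\epsilon)=\sum_{i<n}a_i\epsilon^i$. Fix $n+g$ distinct nonzero reals $\epsilon_l$, and let
\[
S=\{a\in A^n:\bT(\epsilon_l)a(\epsilon_l)\in B\text{ for all }l\}.
\]
By \eqref{eq:codim}, each condition lowers the dimension by at most $c$. Thus $\dim S\ge n\dim A-(n+g)c$.

For $a\in S$, the polynomial $\bT(\epsilon)a(\epsilon)$ has degree less than $n+g$, so all its coefficients lie in $B$. Let $S_i=\{a\in S:a_0=\dots=a_{i-1}=0\}$. For $a\in S_i$, the coefficient of $\epsilon^i$ is $\bT a_i$. Hence $a\mapsto a_i$ maps $S_i$ into $A\cap\bT^{-1}B$, with kernel $S_{i+1}$. Summing over $i$ gives $\dim S\le n(\dim A-\rk_U(\bT))$. Therefore $n\rk_U(\bT)\le(n+g)c$, and we let $n\to\infty$. \qed

\subsection{Properties of the Order}

Part (c) below is the classical degeneration of an extension to a direct sum.

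\begin{lemma}\label{lem:order}
(a) The relation $\preceq$ is reflexive, transitive and compatible with direct sums, and $\sM\preceq\sN$ implies $|\sM|\le|\sN|$.
(b) Every quotient of $\sM$, including $0$, is $\preceq\sM$. Also $\sM\preceq\sF^{|\sM|}$.
(c) For every morphism $f:\sM\to\sN$, we have $\sN\preceq\sM\oplus(\sN/f(\sM))$.
\end{lemma}
\begin{proof}
In (a), only transitivity needs an argument. Let $\sM\preceq\sN\preceq\sZ$ and $\epsilon>0$, and fix finite spanning sets of the $\sZ_v$. Choose a surjection $\pi:\sZ\to\sN$ such that each spanning vector $g\in\sZ_v$ is within $\epsilon$ of some $g'$ with $\pi g'\in\sN_v$. Let $\lambda$ be a right inverse of $\pi$. Next choose a surjection $\pi':\sN\to\sM$ such that, for each $g'$, some $y$ has $\pi'y\in\sM_v$ and $\norm{\lambda(y-\pi g')}\le\epsilon$. Then $g'+\lambda(y-\pi g')$ is within $2\epsilon$ of $g$, and $\pi'\pi$ maps it into $\sM_v$.

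For (b), use the quotient map and any linear bijection $\sF^{|\sM|}\to\sM$.

For (c), let $\lambda$ be a linear section of $\sN\to\sN/f(\sM)$, and put $\pi_i(m,y)=i\,f(m)+\lambda(y)$. This map is surjective, and it sends $(m,0)$ into $\sN_v$ when $m\in\sM_v$. If $y$ is the class of $g\in\sN_v$, then $g=f(m')+\lambda(y)$ for some $m'$. So $\pi_i(m'/i,y)=g$, and $(m'/i,y)\to(0,y)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:state}}\label{app:state}

The measurable subspaces below are the positive-primitive definable subspaces of module theory \cite{Prest}. The formula for their dimension is that of bivariant rank functions \cite{Li}.

Let $W$ be the direct sum of all arrangements on the spaces $\R^m$, $m\ge0$. Let $U_v$ be the direct sum of their subspaces at $v$. For an arrangement $\sM$ and a tuple $a=(a_1,\dots,a_k)$ of its vectors, let $\sM/a$ be the quotient by their span. Declare measurable the subspaces
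\[
S(\sM,a)=\{(f(a_1),\dots,f(a_k)):\ f:\sM\to W\text{ linear},\ f(\sM_v)\subseteq U_v\text{ for all }v\},
\]
and put
\[
\dim S(\sM,a)=\delta(\sM)-\delta(\sM/a).
\]
This is nonnegative by Lemma \ref{lem:order}(b).

\emph{The dimension is well defined and satisfies (D3).}
Suppose that $S(\sM',a')\subseteq S(\sM,a)$. Identify $\sM'$ with a summand of $W$. Then $a'\in S(\sM',a')$, so some $f:\sM\to W$ as above sends $a$ to $a'$. Projecting onto the summand gives a morphism $g:\sM\to\sM'$ with $g(a)=a'$.

Consider the morphism $\sM\to\sM'\oplus(\sM/a)$ given by $m\mapsto(g(m),-\bar m)$. Its image is the kernel of the surjection
\[
\sM'\oplus(\sM/a)\to\sM'/a',\qquad(m',\bar m)\mapsto\overline{m'+g(m)} .
\]
This surjection maps the subspace at $v$ onto $(\sM'/a')_v$. Lemma \ref{lem:order}(c) now gives
\[
\delta(\sM')+\delta(\sM/a)\le\delta(\sM)+\delta(\sM'/a').
\]
This says that $\dim S(\sM',a')\le\dim S(\sM,a)$. When the two subspaces are equal, the inequality holds in both directions.

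\emph{Rules (D1) and (D2).}
We have $W=S(\sF,1)$, and $S(\sM,a)\times S(\sM',a')=S(\sM\oplus\sM',(a,a'))$. So (D1) follows from additivity of $\delta$. For a real matrix $\bG$,
\[
\bG\,S(\sM,a)=S(\sM,\bG a),\qquad S(\sM,a)\cap\ker\bG=S(\sM/\bG a,\bar a).
\]
Their dimensions are $\delta(\sM)-\delta(\sM/\bG a)$ and $\delta(\sM/\bG a)-\delta(\sM/a)$, which proves (D2). Each $U_v$ is measurable, since it equals $S(\sM,1)$ for the line $\sM=\R$ whose only nonzero subspace is at $v$.

\emph{Ranks.}
Let $a$ be the tuple of input coordinates of $\bT$. It is a basis of both $\sP_\bT$ and $\sK_\bT$, and
\[
S(\sP_\bT,a)=\In(\bT),\qquad S(\sK_\bT,a)=\In(\bT)\cap\bT^{-1}\Out(\bT).
\]
These have dimensions $\delta(\sP_\bT)$ and $\delta(\sK_\bT)$. The lemma follows from \eqref{eq:codim}. \qed

\subsection{Proof of Lemma \ref{lem:HB}}\label{app:HB}

Let $\mathcal G$ be the Grothendieck group of arrangements under direct sum, tensored with $\mathbb Q$. Write $\xi\ge0$ if some positive integer multiple of $\xi$ equals $[\mathsf B]-[\mathsf A]$ with $\mathsf A\preceq\mathsf B$. These elements form a convex cone containing $[\sF]$. Put
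\[
\psi(\xi)=\inf\{t\in\mathbb Q:\ t[\sF]-\xi\ge0\}.
\]
The set is nonempty by Lemma \ref{lem:order}(b). It is bounded below because ordinary dimension is a state. Thus $\psi$ is finite and sublinear over $\mathbb Q$.

Let $\xi_0=[\sM]-[\sN]$. The Hahn--Banach theorem, whose proof applies to real-valued functionals on rational vector spaces, gives a $\mathbb Q$-linear $\delta\le\psi$ with $\delta(\xi_0)=\psi(\xi_0)$. If $\xi\ge0$, then $\delta(-\xi)\le\psi(-\xi)\le0$. Also $\delta(\pm[\sF])\le\pm1$. So $\delta$ is a state, and the hypothesis gives $\psi(\xi_0)\le0$.

Choose a rational $\eta'\in(0,\eta)$. Then $\eta'[\sF]-\xi_0\ge0$. After clearing denominators and torsion, we obtain positive integers $j$ and $r_0=\eta'j$, and arrangements $\mathsf A\preceq\mathsf B$ and $\mathsf C$, with
\[
\sN^j\oplus\sF^{r_0}\oplus\mathsf A\oplus\mathsf C\ \cong\ \sM^j\oplus\mathsf B\oplus\mathsf C .
\]
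With $\sZ=\mathsf A\oplus\mathsf C$, this gives $\sM^j\oplus\sZ\preceq\sN^j\oplus\sF^{r_0}\oplus\sZ$. Applying this relation $i$ times, and using Lemma \ref{lem:order}(b), we get
\[
\sM^{ij}\preceq\sM^{ij}\oplus\sZ\preceq\sN^{ij}\oplus\sF^{ir_0}\oplus\sZ\preceq\sN^{ij}\oplus\sF^{ir_0+|\sZ|}.
\]
For large $i$, we have $ir_0+|\sZ|\le\eta ij$. \qed

\subsection{Proof of Theorem \ref{thm:patterns}}\label{app:patterns}

\emph{Sufficiency.}
Assume \eqref{eq:cut}. By Theorem \ref{thm:main}, we must show that every subspace cut has nonnegative slack
\[
\Gamma(U)=\sum_{u,v}c_{uv}h(U_u|U_v)-\sum_{(s,t)}R_{st}h(U_s|U_t).
\]
Put $\mu(v)=\dim U_v$ and
\[
\rho(u,v)=h(U_u|U_v)+h(U_v|U_u)=\mu(u)+\mu(v)-2\dim(U_u\cap U_v).
\]
Then $\rho$ is a pseudometric, $\mu$ is $1$-Lipschitz for it, and $2h(U_u|U_v)=\mu(u)-\mu(v)+\rho(u,v)$.

\begin{lemma}\label{lem:level}
Let $\varphi:\cV\to\R$ be $1$-Lipschitz for $\rho$. If $|\varphi(s)-\varphi(t)|\ge\rho(s,t)-\gamma$ for every session $(s,t)$, then $\Gamma(U)\ge-\gamma\norm{R}_1/2$.
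\end{lemma}
\begin{proof}
For any $f:\cV\to\R$, integrating \eqref{eq:cut} over the sets $\{f>y\}$ gives
\[
\sum R_{st}(f(s)-f(t))^+\le\sum c_{uv}(f(u)-f(v))^+ .
\]
Add these inequalities for $f=(\mu+\varphi)/2$ and $f=(\mu-\varphi)/2$. Put $\alpha=\mu(u)-\mu(v)$ and $\beta=\varphi(u)-\varphi(v)$. The pair $(u,v)$ then has total coefficient $(\alpha+\max\{|\alpha|,|\beta|\})/2$. This is at most $h(U_u|U_v)$ for every pair, and at least $h(U_u|U_v)-\gamma/2$ for a session.
\end{proof}

If the demand graph is a star with center $o$, apply the lemma with $\varphi=\rho(\cdot,o)$ and $\gamma=0$.

Suppose next that its edges are $\{s_1,t_1\}$ and $\{s_2,t_2\}$. Define $J_0=0$ and, recursively,
\[
U_v^j=U_v+J_j,\qquad
J_{j+1}=\begin{cases}U^j_{s_1}\cap U^j_{t_2},&j\text{ even},\\ U^j_{s_2}\cap U^j_{t_1},&j\text{ odd}.\end{cases}
\]
The $J_j$ increase. In the cut $U^j$, every session has an endpoint whose subspace contains $J_{j+1}$. So \eqref{eq:split}, with $J=J_{j+1}$, holds with equality on the sessions. Therefore
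\[
\Gamma(U^j)\ge\Gamma(U^{j+1})+\Gamma(U^j\cap J_{j+1}).
\]
In the cut $U^j\cap J_{j+1}$, the two subspaces of each session are nested. Lemma \ref{lem:level}, applied to that cut with $\varphi=\mu$ and $\gamma=0$, shows that its slack is nonnegative. Hence $\Gamma(U)\ge\Gamma(U^j)$ for all $j$.

Now let $j$ be even, and let $\rho$ refer to $U^j$. The intersections $U^j_{s_1}\cap U^j_{t_2}$ and $U^j_{s_2}\cap U^j_{t_1}$ lie in $J_{j+2}$, while every $U^j_v$ contains $J_j$. With $\gamma_j=4(\dim J_{j+2}-\dim J_j)$, it follows that
\begin{equation}\label{eq:cross}
\rho(s_1,t_2)+\rho(s_2,t_1)\ge\rho(s_1,t_1)+\rho(s_2,t_2)-\gamma_j .
\end{equation}
Put $\tau=\rho(s_1,t_1)-\rho(s_1,t_2)$, and take the $1$-Lipschitz function
\[
\varphi(v)=\min\{\rho(v,t_1),\ \rho(v,t_2)+\tau\}.
\]
Then $\varphi(s_1)=\rho(s_1,t_1)$, $\varphi(t_1)\le0$ and $\varphi(t_2)\le\tau$. By \eqref{eq:cross}, $\varphi(s_2)\ge\rho(s_2,t_2)+\tau-\gamma_j$. Lemma \ref{lem:level} gives $\Gamma(U)\ge\Gamma(U^j)\ge-\gamma_j\norm{R}_1/2$. The numbers $\dim J_j$ increase and are bounded by $\dim W$, so $\gamma_j\to0$. Thus $\Gamma(U)\ge0$.

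\emph{Necessity.}
A demand graph without two disjoint edges is a star or a triangle. So every demand graph not covered above has three edges with no vertex common to all three. They form a triangle, a three-edge path, a two-edge path with a disjoint edge, or three disjoint edges. In each case we can color the terminals with $1,2,3$ so that these edges receive the color pairs $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$.

Give rate $1$ to one session on each of the three edges, and rate $0$ to all other sessions. After renaming the colors, the three sessions are either cyclic ($1\to2$, $2\to3$, $3\to1$) or transitive ($1\to2$, $2\to3$, $1\to3$).

Add two nodes $a$ and $b$. Place links of capacity $3$ in both directions between terminals of the same color, from every terminal to $a$, and from $b$ to every terminal. In the cyclic case, add a unit link $a\to b$. In the transitive case, add a unit link from $a$ to a terminal of color $3$, and a unit link from a terminal of color $1$ to $b$.

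We check \eqref{eq:cut}. The total demand is $3$, so we need only consider sets $\Omega$ that some session leaves and no link of capacity $3$ leaves. Such a set contains $a$ and excludes $b$. Its terminals are those whose colors lie in a nonempty proper subset $\Omega'$ of $\{1,2,3\}$. In the cyclic case, both sides of \eqref{eq:cut} equal $1$. In the transitive case, both equal $\mathbf 1_{1\in\Omega'}+\mathbf 1_{3\notin\Omega'}$.

Finally, take $W=\R^2$, $U_a=W$ and $U_b=0$, and assign three distinct lines to the three colors. The links of capacity $3$ have rank $0$, and the unit links have total rank $2$. The three sessions have total rank $3$. So \eqref{eq:main} fails, and these rates are not in $\cC$. \qed

\end{document}
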